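# Contraction, Compactness, and Hardness: A Nearly Sharp Coupling Threshold for Moreau-Smoothed Strongly Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Shanbhag compute equilibria of nonsmooth strongly convex games by iterating a Moreau-smoothed best response (BR). With $N$ identical players, their contraction hypothesis restricts the ratio of coupling to curvature to less than $1/(N-1)$. We determine almost exactly how far this hypothesis can be weakened when strategy sets are compact, convex and of dimension at most $m$. The answer depends on a coupling index $\Lambda$, formed from the same constants and roughly equal to $N$ times the squared ratio. First, contraction extends to $\Lambda<1$, and uniqueness can fail at $\Lambda=1$. Second, if $\Lambda\le\Lambda_0<1+1/m$, a continuation scheme reaches residual $\epsilon$ with a number of inexact responses that is polynomial in $1/\epsilon$ and independent of $N$. The degree depends on $m$ and $\Lambda_0$. Third, for $m\ge2$ and any $\Lambda_0>1+1/(m-1)$, every randomized method needs $e^{\Omega(N)}$ queries, at a fixed accuracy, on some game with $\Lambda\le\Lambda_0$. Polynomial query complexity therefore ends at $\Lambda=1+1/m+\mathcal O(1/m^2)$. For scalar strategies it ends between $2$ and $4$.

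**Key words.** nonsmooth games, Nash equilibria, best-response schemes, query complexity, Jung's theorem, continuation

## 1 Introduction

Weak coupling between players is a standard route to computing a Nash equilibrium (NE) when neither monotonicity nor a potential is available. This paper asks how weak the coupling has to be. We consider $N\ge2$ players, of whom the $i$th solves
$$\min_{x_i\in X_i} f_i(x_i,x_{-i}).$$
Here $X_i\subseteq\mathbb R^{n_i}$ is nonempty, compact and convex, with $n_i\le m$. The function $f_i(\cdot,x_{-i})$ is $\sigma_i$-strongly convex and may be nonsmooth or expectation-valued.

Fix $\eta>0$ and let $\bar f_i^\eta(\cdot,x_{-i})$ be the Moreau envelope of $\bar f_i\triangleq f_i(\cdot,x_{-i})+\mathbf 1_{X_i}$. It is strongly convex with modulus $\bar\sigma_i\triangleq\sigma_i/(1+\eta\sigma_i)$. Following Xiao and Shanbhag [19], we assume that its gradient is $L_i$-Lipschitz in $x_{-i}$. We define the *coupling index*
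$$\Lambda\triangleq\sum_{i=1}^N\ell_i^2,\qquad \ell_i^2\triangleq\frac{L_i^2}{L_i^2+\bar\sigma_i^2}.\tag{1}$$

### 1.1 Related work

Two lines of work bear on the question.

(I) *Contractive BR schemes.* Facchinei and Pang [8] and Lei, Shanbhag, Pang and Sen [12] obtain linear convergence in twice differentiable games from a matrix contraction condition. The synchronous scheme **MS-SBR** of [19] removes differentiability and uses only the constants $L_i$ and $\bar\sigma_i$. When all players have the same constants, with ratio $\theta\triangleq L_i/\bar\sigma_i$, its hypothesis (A3) reads $\theta<1/(N-1)$.

(II) *Fixed points of expansive maps.* Hirsch, Papadimitriou and Vavasis [10] proved exponential query lower bounds for Lipschitz maps, later sharpened by Chen and Deng [6]. Babichenko [3] and Rubinstein [17] carried such bounds to games, and Goldberg and Katzman [9] carried them to finite games in which each player has little effect on the others' payoffs. On the Euclidean ball, any fixed Lipschitz constant above one permits exponential hardness [1]. Diakonikolas [7] gives dimension-free methods when the excess over one is of the order of the target accuracy, or vanishes with the fixed-point residual.

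Our response map is $\sqrt\Lambda$-Lipschitz, so guarantees based on this constant alone stop at $\Lambda=1$ as $\epsilon\to0$. To our knowledge, earlier lower bounds do not control the player-wise constants closely enough to locate a threshold.

> **Gap:** What is the largest coupling for which the constants $L_i$ and $\bar\sigma_i$ alone guarantee polynomial query complexity? Is contraction, or even uniqueness, needed?

### 1.2 Outline and contributions

Section 2 contains preliminaries and treats $\Lambda<1$. Sections 3 and 4 prove the two main results, and Section 5 concludes.

(I) **Polynomial complexity beyond uniqueness.** Suppose $\Lambda\le\Lambda_0<1+1/m$.

(I.A) *Compactness.* The response map sends each ball into boundedly many smaller balls, uniformly in $N$. The constant $1+1/m$ comes from Jung's theorem and is exact for this property.

(I.B) *A continuation scheme.* Our Moreau-smoothed continuation BR scheme (**MS-CBR**) uses polynomially many inexact responses, independently of $N$. With unbiased stochastic subgradients of bounded second moment, each player needs $N\cdot\mathrm{poly}(1/\epsilon)$ samples. The degree is very large, and we do not propose the scheme as a practical method.

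(II) **An exponential lower bound.** If $m\ge2$ and $\Lambda_0>1+1/(m-1)$, or $m=1$ and $\Lambda_0>4$, then $e^{\Omega(N)}$ queries are necessary at a fixed accuracy. This holds for randomized methods, without noise, and for every $\eta$.

For identical players and large $N$, the admissible ratio $\theta$ can thus be raised from $1/(N-1)$ to nearly $\sqrt{(1+1/m)/N}$. For $m\ge2$, no method can exceed $\sqrt{(1+1/(m-1))/N}$ by a fixed factor at polynomial cost.

| Bound $\Lambda_0$ on the index | Equilibria | Queries for residual $\epsilon$ |
|---|---|---|
| $\Lambda_0<1$ | unique | $\mathcal O(\log(1/\epsilon))$ (Prop. 2.1) |
| $1<\Lambda_0<1+\frac1m$ | box dimension bounded in $N$ (Prop. 3.1) | $\mathrm{poly}(1/\epsilon)$ (Thm. 3.2); $\Omega(1/\epsilon)$ if deterministic (Prop. 2.2) |
| $\Lambda_0>1+\frac1{m-1}$ | possibly $e^{\Omega(N)}$, far apart (Prop. 3.1) | $e^{\Omega(N)}$ (Thm. 4.1) |

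*Table 1: Worst-case behavior for fixed $m\ge2$ and $\Lambda_0$.*

**Notation.** We write $X=\prod_iX_i\subseteq\mathbb R^n$, $D=\operatorname{diam}X>0$ and $[s]_+=\max\{s,0\}$. Norms are Euclidean unless stated otherwise, and balls are closed.

## 2 Preliminaries

### 2.1 Smoothed responses

Throughout, we impose the first two hypotheses of [19, Assumption A], on compact strategy sets.

*Assumption A.* (A1) Each $f_i(\cdot,x_{-i})$ is continuous and $\sigma_i$-strongly convex. (A2) For each $x_i$, the map $\nabla_{x_i}\bar f_i^\eta(x_i,\cdot)$ is $L_i$-Lipschitz on $X_{-i}$, with $L_i>0$.

The envelope is $\eta^{-1}$-smooth, has gradient $(x_i-\operatorname{prox}_{\eta\bar f_i}(x_i))/\eta$, and has the same minimizer as $\bar f_i$ [4, 19]. Hence the residual
$$G^\eta(x)\triangleq\big(\nabla_{x_i}\bar f_i^\eta(x)\big)_{i=1}^N$$
vanishes exactly at the NE. We use the smoothed BR of [19] with a separate proximal weight for each player:
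$$S_i(x)\triangleq\operatorname*{argmin}_{z\in\mathbb R^{n_i}}\Big\{\bar f_i^\eta(z,x_{-i})+\tfrac{\mu_i}2\|z-x_i\|^2\Big\},\qquad \mu_i\triangleq L_i^2/\bar\sigma_i.\tag{2}$$
Put $S=(S_i)_i$ and $B\triangleq\eta^{-1}+\max_i\mu_i$.

**Lemma 2.1.** The map $S$ sends $X$ into $X$, and its fixed points are the NE. For $x,y\in X$,
$$\|S_i(x)-S_i(y)\|\le\ell_i\|x-y\|,\qquad \|G^\eta(x)\|\le B\|S(x)-x\|.\tag{3}$$

*Proof.* Inserting the definition of the envelope into (2) and minimizing over $z$ first gives
$$S_i(x)=\frac{\operatorname{prox}_{(\eta+1/\mu_i)\bar f_i}(x_i)+\eta\mu_ix_i}{1+\eta\mu_i}\in X_i.\tag{4}$$
The objective in (2) is $(\bar\sigma_i+\mu_i)$-strongly convex. Its gradient at $S_i(y)$ has norm at most
$$L_i\|x_{-i}-y_{-i}\|+\mu_i\|x_i-y_i\|\le(L_i^2+\mu_i^2)^{1/2}\|x-y\|.$$
The first bound follows because $(L_i^2+\mu_i^2)^{1/2}/(\bar\sigma_i+\mu_i)=\ell_i$. The objective is also $B$-smooth, with gradient $G_i^\eta(x)$ at $x_i$. This gives the remaining claims. ∎

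### 2.2 Queries and imitation games

A *query* at $x\in X$ reveals all $N$ functions $f_i(\cdot,x_{-i})$. One query therefore determines every player's subgradients, proximal points, envelopes and best responses against $x_{-i}$.

Our examples use a standard device; see [3]. Given $\theta$-Lipschitz maps $T_i:X_{-i}\to X_i$, the associated *imitation game* has objectives $f_i(x)=\frac12\|x_i-T_i(x_{-i})\|^2$. Its proximal points are $\Pi_{X_i}[(x_i+\eta T_i)/(1+\eta)]$. So Assumption A holds for every $\eta$, with $\sigma_i=1$ and $L_i=\theta/(1+\eta)$, and
$$\Lambda=\frac{N\theta^2}{1+\theta^2},\qquad G^\eta(x)=\frac{x-T(x)}{1+\eta}\quad(x\in X).\tag{5}$$
Rescaling all strategies by a common factor leaves $\theta$ unchanged.

### 2.3 The contractive regime

Hypothesis (A3) of [19] requires $\|\Gamma\|<1$ for some $\mu>0$, where $\Gamma_{ii}=\mu/(\bar\sigma_i+\mu)$ and $\Gamma_{ij}=L_i/(\bar\sigma_i+\mu)$ for $j\ne i$. The next statement is an elementary sharpening of that contraction argument.

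**Proposition 2.1 (Linear rate below one).** Hypothesis (A3) implies $\Lambda<1$. If $\Lambda<1$, there is a unique NE $x^*$. Moreover, iterates in $X$ with $\mathbb E\|x_i^{k+1}-S_i(x^k)\|^2\le\nu^{2k+2}$, where $\nu\in(0,1)$, satisfy
$$\mathbb E\|x^k-x^*\|\le(D+k\sqrt N)\max\{\sqrt\Lambda,\nu\}^k.$$

*Proof.* Under (A3), the Perron vector $d>0$ of $\Gamma$ satisfies $\bar\sigma_id_i>L_i\sum_{j\ne i}d_j$. Squaring and adding $L_i^2d_i^2$ gives $d_i^2>\ell_i^2\|d\|^2$. Summing gives $\Lambda<1$.

If $\Lambda<1$, then $S$ is a $\sqrt\Lambda$-contraction by (3). The rate follows from
$$\mathbb E\|x^{k+1}-x^*\|\le\sqrt\Lambda\,\mathbb E\|x^k-x^*\|+\sqrt N\nu^{k+1}.\qquad∎$$

**Proposition 2.2 (Loss of uniqueness and of the linear rate).** (i) For every $N$, some scalar game with $\Lambda=1$ has a continuum of NE. (ii) Fix $\Lambda_0>1$ and $\eta$. Deterministic methods need $\Omega(1/\epsilon)$ queries to achieve $\|G^\eta\|\le\epsilon$ on three-player games with $X_i=[0,1]^2$ and $\Lambda\le\Lambda_0$.

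*Proof.* (i) Let each player in $[0,1]$ imitate the average of her rivals. Then $\theta^2=1/(N-1)$, and every constant profile is an NE.

(ii) For some constant $M_0$, deterministic methods need $\Omega(1/\epsilon)$ evaluations to find an $\epsilon$-fixed point of an $M_0$-Lipschitz self-map $g$ of the square [10, 6]. Choose $\beta\in(0,1)$ with $\theta_0^2\triangleq(1+\beta M_0)^2\le\min\{\Lambda_0,2\}$. Let $T_i$ apply $(1-\beta)\mathrm{id}+\beta g$ to the average of the two rivals. By (5), $\Lambda=3\theta_0^2/(2+\theta_0^2)\le\Lambda_0$.

If $\|x-T(x)\|\le\epsilon$, then $\|x_i-x_j\|\le\frac{\theta_0}2\|x_i-x_j\|+2\epsilon$, so $\|x_i-x_j\|\le7\epsilon$. Hence $\beta\|g(x_1)-x_1\|\le11\epsilon$. A query costs three evaluations of $g$, and (5) completes the proof. ∎

## 3 A continuation scheme for non-contractive games

In this section $\Lambda\le\Lambda_0<1+1/m$. Thus $S$ is $\sqrt2$-Lipschitz and
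$$q_0\triangleq\big(\Lambda_0\,m/(m+1)\big)^{1/2}<1.$$

### 3.1 Compactness of the response map

We use three classical facts.

- By Jung's theorem [11], a subset of $\mathbb R^m$ of diameter $d$ lies in a ball of squared radius $md^2/(2(m+1))$.
- By Ramsey's theorem, a two-coloring of the pairs of $4^p$ objects has a monochromatic set of size $p$.
- A subset of a $d$-dimensional ball of radius $R$ is covered by at most $(1+2R/r)^d$ balls of radius $r$.

The following lemma is a quantitative form of the condensing property in fixed-point theory. Its Ramsey step is modeled on the comparison of measures of noncompactness in Hilbert space [2]. The gain comes from applying Jung's theorem to each player separately.

**Lemma 3.1.** There are $q<1$ and $M$, depending only on $q_0$, with the following property. For every ball $\mathbb B$ of radius $r$, the set $S(\mathbb B\cap X)$ is covered by $M$ balls of radius $qr$.

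*Proof.* Fix $q_0<\rho<q<1$ and an integer $p\ge2$ so large that
$$q_0^2\,\frac p{p-1}<\rho^2\,\frac{p-1}p\,p^{-1/(p-1)}.\tag{6}$$
Choose points of $\mathbb B\cap X$ successively, so that each new image under $S$ is more than $\rho r$ from the affine hull of the earlier images. Suppose that $4^p$ points can be chosen.

Among any $p$ points of $\mathbb B$, the mean squared distance over distinct pairs is at most $d^2\triangleq2r^2p/(p-1)$. So no $p$ points are pairwise more than $d$ apart. By Ramsey's theorem, some $p$ of the chosen points are pairwise within $d$. Let $y^1,\dots,y^p$ be their images in the order chosen, with mean $\bar y$. The $i$th blocks of these images have diameter at most $\ell_id$. Jung's theorem gives
$$\frac1p\sum_j\|y^j-\bar y\|^2\le\sum_i\frac{m\,\ell_i^2d^2}{2(m+1)}\le q_0^2r^2\frac p{p-1}.$$

Now let $W$ be the Gram matrix of $y^j-y^1$, $j=2,\dots,p$. Gram–Schmidt orthogonalization gives $\det W\ge(\rho r)^{2(p-1)}$. The matrix $A=I-\mathbf 1\mathbf 1^\top/p$ of order $p-1$ is positive definite with determinant $1/p$. By the arithmetic–geometric mean inequality,
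$$\sum_j\|y^j-\bar y\|^2=\operatorname{tr}(A^{1/2}WA^{1/2})\ge(p-1)\rho^2r^2p^{-1/(p-1)}.$$
The two bounds contradict (6).

Hence $S(\mathbb B\cap X)$ lies within $\rho r$ of an affine space of dimension less than $4^p$. Its projection onto that space has diameter at most $3r$. The projection is therefore covered by at most $(1+6/(q-\rho))^{4^p}$ balls of radius $(q-\rho)r$. Enlarging their radii to $qr$ proves the lemma. ∎

The size of the equilibrium set shows that $1+1/m$ cannot be increased in this lemma.

**Proposition 3.1 (Exact threshold for the equilibrium set).** (i) If $\Lambda\le\Lambda_0<1+1/m$, then for every $j\ge0$ the set of NE is covered by $M^j$ balls of radius $q^jD$. (ii) For every $\Lambda_1>1+1/m$ and all large $N$, some game with $\Lambda\le\Lambda_1$ has $e^{\Omega(N)}$ NE at mutual distances at least $D/2$.

*Proof.* (i) The set of NE equals its image under $S$. Apply Lemma 3.1 repeatedly.

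(ii) Let each $X_i$ be a regular simplex in $\mathbb R^m$ with unit edges, so $D=\sqrt N$. Fix $\gamma$ with $\max\{1/\Lambda_1,1/4\}<\gamma<m/(m+1)$. Draw $\lceil e^{cN}\rceil$ profiles with independent uniform vertices as entries. For small $c$ and large $N$, Hoeffding's inequality and a union bound give a draw in which any two profiles differ in at least $\gamma N+1$ entries.

On these profiles, $x_{-i}\mapsto x_i$ is well defined and $(\gamma N)^{-1/2}$-Lipschitz. Kirszbraun's theorem extends it with the same constant, and projecting onto $X_i$ gives $T_i$. Every drawn profile is an NE of the imitation game, and $\Lambda\le1/\gamma$. ∎

### 3.2 MS-CBR

The scheme explores the solutions of $y=S(ty)$ for $0\le t\le1$, following the continuation principle of Leray and Schauder [13]. Translate a known feasible profile to the origin and divide all strategies by $D$. Then $0\in X$, $\|x\|\le1$ on $X$, and the constants $\ell_i$ are unchanged. We measure pairs by $\|(y,t)\|=\max\{\|y\|,|t|\}$.

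Fix a resolution $h\in(0,1/9]$ and a tolerance $\zeta\in(0,1/4]$. An *inexact response* at $x$ is any $\tilde S(x)\in X$ with $\|\tilde S(x)-S(x)\|\le\zeta h$.

Given a finite set $Y\subseteq X\times[0,1]$, a pair $(z,t)$ is a *candidate* if $t\in\frac h8\mathbb Z\cap[0,1]$ and $z$ is the average of the first components of $256$ points of $Y$, each within $4h$ of $(z,t)$. Repetitions are allowed.

> **Algorithm 1: Moreau-smoothed Continuation BR (MS-CBR)**
>
> *Initialize:* Set $Y=\{(\tilde S(0),0)\}$.
>
> *Iterate until every candidate has been examined:* Take an unexamined candidate $(z,t)$ and compute $y=\tilde S(tz)$. Add $(y,t)$ to $Y$ if $\|y-z\|\le3h$ and $\operatorname{dist}((y,t),Y)>h$.
>
> *Return:* Among the first components $y$ of points of $Y$, return one minimizing $\|\tilde S(y)-y\|$.

By convexity, all responses are requested at points of $X$.

#### 3.2.1 Convergence analysis

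We use the homotopy invariance of the Brouwer degree in the following form [13, 14]. Let $U$ be bounded and relatively open in $\mathbb R^n\times[0,1]$, with slices $U_t$. If a continuous map $\Phi:\overline U\to\mathbb R^n$ has no zero on the relative boundary of $U$, then $\deg(\Phi(\cdot,t),U_t,0)$ does not depend on $t$.

**Theorem 3.1 (Correctness of MS-CBR).** When MS-CBR stops, its output satisfies $\|S(y)-y\|\le9h$.

*Proof.* Let $Y$ be the final set, and let
$$U=\{(u,t)\in\mathbb R^n\times[0,1]:\operatorname{dist}((u,t),Y)<7h/4\}.$$
For $(u,t)\in\overline U$, let $\pi(u,t)$ be the average of the first components of the points $w\in Y$, with weights proportional to $[2h-\|(u,t)-w\|]_+$. Then $\pi$ is continuous, takes values in $X$, and satisfies $\|\pi(u,t)-u\|\le2h$. Define $\Phi(u,t)=u-S(t\pi(u,t))$.

Suppose $\Phi(u,t)=0$. Following Maurey's sampling argument [16], draw $256$ points independently according to these weights. The average of their first components has mean squared distance at most $(2h)^2/256$ from $\pi(u,t)$. So some such average $z$ lies within $h/8$ of $\pi(u,t)$. Round $t$ down to $t'\in\frac h8\mathbb Z$. The sampled first components and $z$ all lie within $2h$ of $u$, so $(z,t')$ is a candidate.

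Let $y=\tilde S(t'z)$ be the response computed for this candidate. Then
$$\|y-u\|\le\sqrt2\,h/4+\zeta h\le5h/8,\qquad\|y-z\|\le5h/8+2h<3h.$$
Thus $(y,t')$ was either added to $Y$ or was already within $h$ of it. It follows that $\operatorname{dist}((u,t),Y)\le13h/8<7h/4$. So $\Phi$ has no zero on the relative boundary.

At $t=0$ we have $\Phi(u,0)=u-S(0)$ and $S(0)\in U_0$, so the degree is one. Hence $u=S(\pi(u,1))$ for some $(u,1)\in U$. Take a point of $Y$ within $2h$ of $(u,1)$, with first component $y$. Then
$$\|S(y)-y\|\le\sqrt2\,\|y-\pi(u,1)\|+\|u-y\|\le(4\sqrt2+2)h<8h.$$
The inexact selection in the last step loses at most $2\zeta h$. ∎

#### 3.2.2 Complexity analysis

Iterated coverings are the usual way to bound the dimension of an invariant set [15]. Here they must also survive the convex combinations formed by the scheme. They do so because each combination involves only nearby points.

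**Theorem 3.2 (Complexities of MS-CBR).** Let Assumption A hold with $\Lambda\le\Lambda_0<1+1/m$. There are $C$ and $\zeta$, depending only on $q_0$, such that the following hold for $0<\epsilon\le BD$ and $h=\epsilon/(9BD)$.

(i) (Query complexity) MS-CBR returns $x\in X$ with $\|G^\eta(x)\|\le\epsilon$ after at most $Q\triangleq(9BD/\epsilon)^C$ inexact responses.

(ii) (Sample complexity) Suppose that players have unbiased stochastic subgradients with uniformly bounded second moments. Then the same residual is reached with probability at least $1-p$ using $\mathcal O(Np^{-1}\epsilon^{-2C-2})$ samples per player. The hidden constant depends only on $q_0$, $B$, $D$, $\min_i\sigma_i$ and the moment bound.

*Proof.* (i) Take $q$ and $M$ from Lemma 3.1. Choose $\delta>0$, an integer $k$, and $\zeta$ so that
$$q_1\triangleq q(1+2\delta)+\delta<1,\qquad q_1^k(1+14k)\le\tfrac12,\qquad\zeta=\delta q_1^k/2.$$
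Call a number *bounded* if it is bounded in terms of $q_0$ alone. Let $Y$ be the current set at any stage. We claim that, for every ball $\mathbb B(w,r)$ of pairs with $r\ge h/2$, the set $Y\cap\mathbb B(w,r)$ is covered by a bounded number $M_*$ of balls of radius $r/2$.

Put $r_j=r+7(k-j)h$ and $\rho_j=q_1^j(1+14k)r$ for $0\le j\le k$. Then
$$r_j\le\rho_0\le q_1^{-k}\rho_j,\qquad\zeta h\le\delta\rho_j.\tag{7}$$
We show by induction that $Y\cap\mathbb B(w,r_j)$ is covered by a bounded number $\nu_j$ of balls of radius $\rho_j$. For $j=0$, one ball suffices.

Let $E$ be the set of first components of $Y\cap\mathbb B(w,r_j)$. Every point $(y,t)$ of $Y\cap\mathbb B(w,r_{j+1})$, except possibly the initial one, came from a candidate $(z,t)$ within $3h$ of it. The points averaged in that candidate are within $7h$ of $(y,t)$. Hence $z\in\operatorname{conv}E$.

Cover $E$ by at most $\nu_j$ balls of radius $\rho_j$, each meeting $E$. Then $\operatorname{conv}E$ lies within $\rho_j$ of the convex hull of their centers. That hull has dimension less than $\nu_j$ and lies in a ball of radius $2\rho_0$. By (7), $\operatorname{conv}E$ is covered by boundedly many balls $\mathbb B(z_0,(1+\delta)\rho_j)$. Likewise, the possible values of $t$ are covered by boundedly many intervals $|t-t_0|\le\delta\rho_j$ with $t_0\in[0,1]$.

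For each such ball and interval,
$$\|tz-t_0z_0\|\le|t-t_0|\,\|z\|+t_0\|z-z_0\|\le(1+2\delta)\rho_j.$$
By Lemma 3.1 and (7), the corresponding pairs $(\tilde S(tz),t)$ lie in $M$ balls of radius $q_1\rho_j=\rho_{j+1}$. One more ball covers the initial point. This completes the induction, and the case $j=k$ proves the claim.

The set $Y$ lies in a ball of radius one. Its points are more than $h$ apart, so a ball of radius $h/2$ contains at most one of them. Repeated halving gives
$$|Y|\le M_*^{\lceil\log_2(2/h)\rceil}.$$
There are at most $(1+8/h)|Y|^{256}$ candidates, and $|Y|+1$ further responses are used. So the scheme stops within $h^{-C}$ responses for a bounded $C$. Theorem 3.1 and (3) give $\|G^\eta(x)\|\le9BDh=\epsilon$ in the original units.

(ii) By (4), each player has to solve one strongly convex proximal problem per response. After $s$ samples, the projected stochastic subgradient method has mean squared error at most $V/s$, where $V$ depends only on the listed constants; see [19, Section 3.1.2]. Take $s=\lceil NVQ/(p\zeta^2h^2D^2)\rceil$. By Markov's inequality, each response misses its tolerance with conditional probability at most $p/Q$. Stop after at most $Q$ responses and apply a union bound together with (i). Each player uses at most $Qs$ samples. ∎

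## 4 An exponential lower bound

**Theorem 4.1 (Hardness above the threshold).** Let $m\ge2$ and $\Lambda_0>m/(m-1)$, or let $m=1$ and $\Lambda_0>4$. There are positive $c_0,\epsilon_0,N_0$, depending only on $m$ and $\Lambda_0$, with the following property. Let $N\ge N_0$ and $\eta>0$, and consider any randomized method making at most $e^{c_0N}$ queries. On some $N$-player imitation game with $n_i\le m$, $D=1$ and $\Lambda\le\Lambda_0$, its output $x\in X$ satisfies
$$\mathbb P\big[\,\|G^\eta(x)\|\le\epsilon_0/(1+\eta)\,\big]\le e^{-c_0N}.$$

As in [10], all approximate fixed points lie at the end of a long hidden path. As in [17], positions on the path are stored in well-separated codewords. The difficulty is to keep every player's Lipschitz constant almost as small as Theorem 3.2 permits.

We let the mean strategy move around a large circle, with a fresh random codeword on each revolution. The entries of a codeword are vertices of a simplex normal to the circle. Only a small fraction of entries change at a time, while the motion along the circle supplies the distance needed for the Lipschitz bound. That motion uses one dimension, which explains the $m-1$. Codewords are superimposed by a maximum, as in associative memories [18].

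### 4.1 Construction

Assume $m\ge2$; scalar strategies are treated at the end. Notation in this section is local. Write $\mathbb E_i$ for the average over $i\in[N]$. For profiles, put $\langle x,y\rangle=\mathbb E_i[x_i^\top y_i]$ and $\|x\|_N=\langle x,x\rangle^{1/2}$.

*Parameters.* Let $\kappa=\sqrt{m/(m-1)}$ and fix $\theta_0\in(\kappa,\sqrt{\Lambda_0})$. Choose $0<\beta\le1/(8m)$ with $\kappa(1+40\sqrt m\,\beta)<\theta_0$, and put $k=\lceil2(m+1)^2/\beta^2\rceil$. Constants in $\mathcal O(\cdot)$ depend only on $m$ and $\beta$. We then choose, in order, a small $\alpha>0$ with $\delta\triangleq\alpha^2$, a large $R\ge4/\beta$, a small $c_0>0$, and a large $N$. Put $J=\lceil e^{c_0N}\rceil+2$.

*The frame.* Take unit vectors $s_1,\dots,s_m\in\mathbb R^m$ orthogonal to $e_2$, with $s_1=-e_1$ and pairwise inner products $-1/(m-1)$. Then
$$\sum_ls_l=0,\qquad\Big\|\sum_lz_ls_l\Big\|\le\kappa\|z\|\quad(z\in\mathbb R^m).\tag{8}$$
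Let $e(\phi)$, $e^\perp(\phi)$ and $s_l(\phi)$ be the images of $e_1$, $e_2$ and $s_l$ under rotation of the $(e_1,e_2)$-plane through the angle $2\pi\phi$.

*The codewords.* Draw independent uniform labels $\lambda_{i,j}\in[m]$ for $i\in[N]$ and $-2\le j\le J$. For $\tau\in[-1/4,J]$, define
$$\lambda_i(\tau)=\lambda_{i,\lfloor\tau-i/N\rfloor},\qquad w_i(\tau)=\min\Big\{1,\frac{\operatorname{dist}(\tau-i/N,\mathbb Z)}\delta\Big\},\qquad v_i(\tau)=w_i(\tau)\,s_{\lambda_i(\tau)}(\tau).$$
A label changes only where its weight vanishes, so $v_i$ is $(\delta^{-1}+2\pi)$-Lipschitz. The weights are $1$-periodic, and at each $\tau$ at most $3\delta N$ of them differ from one. The *sheets* over a phase $\phi$ are the numbers in $(\phi+\mathbb Z)\cap[-1/4,J]$.

Call the labels *typical* if, for any $r\le2k$ distinct sheets over a common phase, the empirical law of $(\lambda_i(\tau_1),\dots,\lambda_i(\tau_r))$, $i\in[N]$, is within $\ell_1$-distance $\delta$ of the uniform law on $[m]^r$.

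For fixed sheets, these $N$ vectors are independent and uniform. Hoeffding's inequality bounds the failure probability by $2m^{2k}\exp(-2N\delta^2m^{-4k})$. The labels at $\tau$ depend only on $\lfloor N\tau\rfloor$, so at most $2k(N(J+1))^{2k}$ tuples need checking. For small $c_0$ and large $N$, the labels are therefore typical with probability at least $1/2$.

*Reading a profile.* Given $x\in(\mathbb R^m)^N$, let $\bar x=\mathbb E_i[x_i]$. Let $c$ be the projection of $\bar x$ onto the centered disc of radius $R$ in the $(e_1,e_2)$-plane. Let $u$ be the projection of $(x_i-\bar x)_i$ onto $\{\|u\|_N\le m+1\}$. The map $x\mapsto(c,u)$ is nonexpansive from $\|\cdot\|_N$ to $(\|c\|^2+\|u\|_N^2)^{1/2}$.

Write $c=(R-t)e(\phi)$ with $0\le t\le R$. For each sheet $\tau$ over $\phi$, set
$$\begin{aligned}
a(\tau)&=\langle v(\tau),u\rangle,\\
\omega(\tau)&=\max\big\{-1,\ 1-16|\tau|-16\max\nolimits_{j\ge1}b(\tau+j)\big\},\\
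g(\tau)&=\max\big\{-1,\ \min\{4-6a(\tau),\ \max\{6a(\tau)-2,\ \omega(\tau)\}\}\big\},\\
b(\tau)&=\big[\min\{a(\tau)+\beta g(\tau),\ 1,\ 8\tau+2,\ J-\tau\}-\beta t\big]_+.
\end{aligned}\tag{9}$$
Here $j$ ranges over integers, and $b=0$ outside $[-1/4,J]$. The definition is not circular, because $\omega(\tau)=-1$ whenever $|\tau|\ge1/8$. Note that $|g|\le1$ and $0\le b\le1$.

Thus $a$ is the amplitude read from the profile and $b$ is the amplitude to be written back. The term $\omega$ switches on the first sheet. Call a sheet *active* if $b(\tau)>0$. Since $\beta<1/6$,
$$|\tau|\ge1/8\ \text{ and }\ a(\tau)\le\beta\quad\Longrightarrow\quad b(\tau)=0.\tag{10}$$

*Writing the response.* With empty maxima equal to zero, define
$$\begin{aligned}
z_{i,l}&=w_i(\phi)\max\{b(\tau):\lambda_i(\tau)=l\},\\
H_i&=\sum_lz_{i,l}\,s_l(\phi)+\min\{z_{i,1},t\}\,e(\phi),\\
\chi&=\sum_\tau\Big(60\big[b(\tau)-\tfrac12\big]_+-8\min\{1,[8\tau]_+\}\,b(\tau)\Big),\\
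F_i(x)&=c+H_i+\alpha\big(e_1+\chi\,e^\perp(\phi)\big).
\end{aligned}\tag{11}$$
Here $\tau$ ranges over the sheets over $\phi$. If $t\ge1/\beta$, no sheet is active and $F_i(x)=c+\alpha e_1$. In particular, the choice of phase at $c=0$ does not matter.

### 4.2 Lipschitz analysis

**Lemma 4.1.** For typical labels, at most $k$ sheets are active at any profile, and
$$\|F_i(x)\|\le R+m+1,\qquad\|F_i(x)-F_i(x')\|\le\theta_0\|x-x'\|_N.$$

*Proof.* We have $\|v(\tau)\|_N\le1$. Typicality and (8) give $|\langle v(\tau),v(\tau')\rangle|\le4\delta$ for distinct sheets over one phase. Bounding the largest eigenvalue of the Gram matrix, we obtain, for any set $\mathcal T$ of at most $2k$ such sheets and any profile $u$,
$$\sum_{\tau\in\mathcal T}\langle v(\tau),u\rangle^2\le(1+8k\delta)\|u\|_N^2.\tag{12}$$
Take $8k\delta\le1$. By the choice of $k$, fewer than $k$ sheets have $a(\tau)>\beta$. By (10), at most $k$ are active. Hence $\chi=\mathcal O(1)$. Since $s_1(\phi)=-e(\phi)$, the vector $H_i$ is a combination of the $s_l(\phi)$ with coefficients in $[0,1]$. So $\|H_i\|\le m$, and the first bound follows for small $\alpha$.

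For the second bound, regard $F_i$ as a function of $(c,u)$. Its domain is convex, so a local bound suffices. Where $t>1/\beta$, it is $1$-Lipschitz. It remains to treat $t<2/\beta$.

First fix $\phi$ and change $(t,u)$ by $(\Delta t,\Delta u)$, of length $d=(|\Delta t|^2+\|\Delta u\|_N^2)^{1/2}$. For $|\tau|\ge1/8$, (9) gives $|\Delta b(\tau)|\le|\Delta a(\tau)|+7\beta d\le2d$. Thus $|\Delta\omega|\le32d$, and every sheet satisfies
$$|\Delta b(\tau)|\le|\Delta a(\tau)|+40\beta d.$$
Now use the identity
$$c+H_i=R\,e(\phi)+\max\{z_{i,1},t\}\,s_1(\phi)+\sum_{l\ge2}z_{i,l}\,s_l(\phi).$$
A maximum changes by at most the largest change of its arguments. Each sheet, and also $t$, is an argument of only one of these $m$ coefficients. Let $\mathcal T$ consist of the sheets active at either point. The coefficient vector then changes by at most
$$\Big(|\Delta t|^2+\sum_{\tau\in\mathcal T}|\Delta a(\tau)|^2\Big)^{1/2}+40\sqrt m\,\beta d.$$
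By (8) and (12), $c+H_i$ changes by at most $\kappa'd$, where $\kappa'=\kappa(\sqrt{1+8k\delta}+40\sqrt m\,\beta)$. This change is orthogonal to $e^\perp(\phi)$. The last term of $F_i$ changes by $\mathcal O(\alpha)d$.

Next fix $(t,u)$ and vary $\phi$. Each $b(\tau)$ is Lipschitz in $\tau$ and vanishes at both ends of $[-1/4,J]$. Labels change only at zero weight, and at most $k$ terms of $\chi$ are nonzero. Hence $F_i-c$ is $K$-Lipschitz in $\phi$, with $K$ depending only on $m,\beta,\alpha$. To first order, $c$ itself moves along $e^\perp(\phi)$ by the distance $d'=2\pi(R-t)|\Delta\phi|\ge R|\Delta\phi|$.

A general small displacement has length $(d^2+d'^2)^{1/2}$ to first order, and its two main effects on $F_i$ are orthogonal. Since $\kappa'\ge1$, the local Lipschitz constant is at most $\kappa'+\mathcal O(\alpha)+K/R$. This is below $\theta_0$ when $\alpha$ is small and then $R$ is large. ∎

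### 4.3 Location of approximate fixed points

**Lemma 4.2.** For typical labels, if $\|F(x)-x\|_N\le\delta$, then some sheet $\tau\ge J-1$ is active at $x$.

*Proof.* Suppose not. We derive balance equations for the mean and the amplitudes, and show that they have no solution.

*Step 1: the mean.* Let $\bar H=\mathbb E_i[H_i]$. Averaging over players gives
$$\big\|\bar x-c-\bar H-\alpha\big(e_1+\chi e^\perp(\phi)\big)\big\|\le\delta.$$
By the definition of $c$, the planar part of $\bar x-c$ is $\nu e(\phi)$, with $\nu\ge0$ and $\nu t=0$. If $t\ge1/\beta$, the inequality gives $\alpha\le\delta$, which is false. So $t<1/\beta$. The components along $e^\perp(\phi)$ and $e(\phi)$ yield
$$|\chi-\sin2\pi\phi|\le\alpha,\tag{13}$$
$$\nu=y+\alpha\cos2\pi\phi+\mathcal O(\delta),\qquad y\triangleq\mathbb E_i[\min\{z_{i,1},t\}]\ge0.\tag{14}$$
In (14) we used $\mathbb E_i[\sum_lz_{i,l}s_l(\phi)]=\mathcal O(\delta)$. Indeed, by typicality, passing to unit weights and independent uniform labels on the active sheets costs $\mathcal O(\delta)$. The expectation then vanishes by symmetry and (8).

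If $t=0$ then $y=0$, and if $t>0$ then $\nu=0$. Thus (14) implies
$$y=\mathcal O(\alpha),\qquad\text{and}\qquad t=0\ \text{ whenever }\operatorname{dist}(\phi,\mathbb Z)\le1/8.\tag{15}$$

*Step 2: the amplitudes.* The profile $(x_i-\bar x)_i$ is within $\delta$ of $(H_i-\bar H)_i$, whose norm is at most $m$. Hence $u=(x_i-\bar x)_i$. Also $\mathbb E_i[v_i(\tau)]=\mathcal O(\delta)$. Using (15), every sheet $\tau$ satisfies
$$a(\tau)=\mathbb E_i\Big[v_i(\tau)^\top\sum_lz_{i,l}s_l(\phi)\Big]+\mathcal O(\alpha).$$
Pass again to unit weights and independent uniform labels, now on $\tau$ and the active sheets. Let $\lambda$ be the label of $\tau$. Let $z_l'$ be the largest value of $b$ among the other active sheets with label $l$. Then
$$\sum_lz_ls_l=\sum_lz_l's_l+[b(\tau)-z'_\lambda]_+s_\lambda.$$
The first sum on the right is independent of $s_\lambda$, which has mean zero. Therefore
$$a(\tau)=b(\tau)-I(\tau)+\mathcal O(\alpha),\qquad I(\tau)\triangleq\mathbb E[\min\{b(\tau),z_\lambda'\}]\ge0.\tag{16}$$
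If no other sheet is active, then $I(\tau)=0$. For any other sheet $\tau'$, we have $I(\tau)\ge\min\{b(\tau),b(\tau')\}/m$, since two labels agree with probability $1/m$.

*Step 3: at most one sheet is active.* An active sheet has $b\le a+\beta g$, so (16) gives
$$g(\tau)\ge I(\tau)/\beta-\mathcal O(\alpha).\tag{17}$$
If also $\omega(\tau)=-1$, this forces $a(\tau)\ge1/3-\mathcal O(\alpha)$, and then $b(\tau)\ge1/4$ by (16).

Suppose two sheets are active. The later one has $\tau\ge3/4$, so its $\omega$ equals $-1$ and its $b$ is at least $1/4$. By (9), the earlier one then has $\omega=-1$ too, and hence $b\ge1/4$. Now (17) gives $g\ge1/(4m\beta)-\mathcal O(\alpha)>1$, which is impossible.

*Step 4: some sheet is active.* Otherwise $\chi=y=0$. By (13), $|\sin2\pi\phi|\le\alpha$. Since $\nu\ge0$, (14) excludes phases near $1/2$. So we may take $\phi=\mathcal O(\alpha)$, and $t=0$ by (15). The sheet $\tau=\phi$ has $a=\mathcal O(\alpha)$ by (16), and $g=\omega=1-\mathcal O(\alpha)$. Thus $b(\tau)\ge\beta-\mathcal O(\alpha)>0$, a contradiction.

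*Step 5: exactly one sheet $\tau<J-1$ is active.* If $\tau\le-1/32$, then $\chi\ge0$ and $\sin2\pi\tau\le-\sin(\pi/16)$. This contradicts (13), so $\tau>-1/32$.

We next show that $g(\tau)=\mathcal O(\alpha)$. If $\tau\le1/8$, then $t=0$ by (15). If $\tau>1/8$, then $b(\tau)\ge1/4$ by Step 3, and typicality gives $y\ge\min\{b(\tau),t\}/(2m)$. In both cases $t=\mathcal O(\alpha)$. By (17), $a(\tau)\le2/3+\mathcal O(\alpha)$, so the minimum defining $b(\tau)$ is attained by its first term. Hence $b=a+\beta g-\beta t$. Since $a=b+\mathcal O(\alpha)$ by (16), we get $g(\tau)=\mathcal O(\alpha)$.

By (9), one of the following must hold.

- We have $a(\tau)=2/3+\mathcal O(\alpha)$. Then $\chi\ge10-16/3-\mathcal O(\alpha)>2$.
- We have $\max\{6a(\tau)-2,\omega(\tau)\}=\mathcal O(\alpha)$ and $\tau\le1/8$. Then $b(\tau)<1/2$, so $\chi\le0$. Also $1-16|\tau|\le\mathcal O(\alpha)$, so $\tau>1/32$ and $\sin2\pi\tau\ge\sin(\pi/16)$.
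- We have $\max\{6a(\tau)-2,\omega(\tau)\}=\mathcal O(\alpha)$ and $\tau>1/8$. Then $\omega(\tau)=-1$ and $a(\tau)=1/3+\mathcal O(\alpha)$, so $\chi=-8/3+\mathcal O(\alpha)$.

Each case contradicts (13) for small $\alpha$. ∎

### 4.4 Complexity analysis

*Proof of Theorem 4.1.* Let $R'=R+m+1$ and $X_i=[-R',R']^m$. Define $T_i(x_{-i})=F_i(0,x_{-i})$, where the $i$th block is replaced by zero. For typical labels, Lemma 4.1 shows that $T_i$ maps into $X_i$ and is $(\theta_0/\sqrt N)$-Lipschitz. By (5), the imitation game has $\Lambda\le\theta_0^2<\Lambda_0$.

For large $N$ and $x\in X$,
$$\|T(x)-F(x)\|_N\le\theta_0R'\sqrt{m/N}\le\delta/2.$$
The set $X$ has diameter $2R'\sqrt{mN}$. Rescale it to diameter one and put $\epsilon_0=\delta/(4R'\sqrt m)$. By (5), a successful output has $\|T(x)-x\|_N\le\delta/2$ in the original units. By Lemma 4.2, it activates a sheet $\tau\ge J-1$.

It remains to show that a query advances by at most one revolution, with high probability. We use the truncation argument familiar from randomized oracle bounds; see [5]. Let $F^{(j)}$ be defined by (9) and (11), with $b(\tau)$ replaced by zero for all $\tau\ge j$. This map depends only on labels whose second index is at most $j-1$.

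Treat the output as one more query, so that there are at most $J-1$ queries. Draw the labels without conditioning on typicality. Run the method while answering its $j$th query with $F^{(j)}$ in place of $F$. The $j$th query $x^j$ then depends only on the method's randomness and on labels of second index at most $j-2$. The sheets $\tau\ge j$ use labels of second index at least $j-1$, which are independent of $x^j$.

Condition on $x^j$, and consider one of the $N+1$ profiles $x^j$ and $(0,x^j_{-i})$, $i\in[N]$. Its $\phi$ and $u$ are now fixed. For a sheet $\tau\ge j$, the amplitude $a(\tau)$ is a sum of independent centered terms bounded by $\|u_1\|/N,\dots,\|u_N\|/N$. Hoeffding's inequality gives
$$\mathbb P[a(\tau)>\beta]\le\exp\big(-\beta^2N/(2(m+1)^2)\big).$$
Let $\mathcal E$ be the event that $a(\tau)>\beta$ for some query, profile and sheet of this kind. For small $c_0$ and large $N$,
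$$\mathbb P[\mathcal E]\le(N+1)J^2\exp\big(-\beta^2N/(2(m+1)^2)\big)\le\tfrac12e^{-c_0N}.$$

Outside $\mathcal E$, (10) shows that $F^{(j)}=F$ at all these profiles. By induction, the true run coincides with the truncated run, and its output activates no sheet $\tau\ge J-1$. So the method can succeed on typical labels only within $\mathcal E$. Typical labels have probability at least $1/2$. Hence some typical labeling gives success probability at most $e^{-c_0N}$.

Finally, let $m=1$ and $\Lambda_0>4$. Apply the construction to $\lfloor N/2\rfloor$ planar players, with $2<\theta_0^2<\Lambda_0/2$. Assign the two coordinates of each player to two scalar players. If $N$ is odd, add a player with a single strategy. Queries and residuals are unchanged, and $\Lambda\le N\theta_0^2/\lfloor N/2\rfloor\le\Lambda_0$ for large $N$. Dividing $c_0$ by three completes the proof. ∎

**Remark 4.1.** Let $\Lambda^*(m)$ be the supremum of those $\Lambda_0$ for which all games satisfying Assumption A, with $n_i\le m$ and $\Lambda\le\Lambda_0$, can be solved with a number of queries polynomial in $N$ and $BD/\epsilon$. For fixed $\eta$, the ratio $BD/\epsilon$ stays bounded on the games of Theorem 4.1. Theorems 3.2 and 4.1 therefore give
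$$1+\frac1m\le\Lambda^*(m)\le1+\frac1{m-1}\quad(m\ge2),\qquad 2\le\Lambda^*(1)\le4.$$
These bounds hold for both deterministic and randomized methods. □

## 5 Concluding remarks

For identical players, the coupling allowed by the contraction hypothesis of [19] can be enlarged by a factor of order $\sqrt N$, and by no larger order at polynomial query cost. Uniqueness is lost at $\Lambda=1$. The equilibrium set can become exponentially large beyond exactly $\Lambda=1+1/m$. Polynomial query complexity survives the first transition and ends within $\mathcal O(1/m^2)$ of the second.

Two questions remain open. We have not determined $\Lambda^*(m)$ exactly for any fixed $m$, and the interval is widest for scalar strategies. We have also not determined the best exponent in Theorem 3.2, which is needed to judge whether continuation can be practical beyond contraction.
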